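\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\Prove}{\textnormal{\textsc{Prove}}}
\newcommand{\eavg}{\mathrm{err}_{\mathrm{avg}}}
\newcommand{\ehard}{\mathrm{err}_{\mathrm{hard}}}

\title{Can Search Correct a Hallucinating Critic?\\ A Sharp Threshold and Optimal Scaling Laws for Self-Play}
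\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Game-playing agents built on large language models use tree search in the hope of correcting the model's mistakes. The existing guarantee assumes a critic that is accurate at every state, and it reduces the critic's error only through discounting. We determine when search can correct a critic that is sometimes plainly wrong, and how fast. We consider undiscounted win--loss games of arbitrary depth with at most $K$ moves per state. The critic's answers are noisy, independent across states, and unchanged when a question is repeated. Let $B$ be the Bhattacharyya coefficient between its answers at won and at lost states. We prove that the worst-case error of the best search algorithm tends to zero with the number $N$ of critic calls if and only if $KB^2\le1$. For a critic that gives the wrong verdict with probability $\eta$, the condition is $4K\eta(1-\eta)\le1$. When $KB^2<1$, the optimal error is $\Theta(N^{-(1-\theta)/\theta})$ with $N$ calls on average and $N^{-(1-\theta)^2/\theta+o(1)}$ with at most $N$ calls, for an explicit $\theta\in(0,1/2)$. Thus, away from the critical case, search either beats the rate $1/\sqrt N$ at every depth or has an error floor.
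\end{abstract}

\section{Introduction}

A large language model (LLM) can suggest moves and judge positions in games for which it was never specifically trained, but some of its judgments are false. \citet{guo2024} propose to make it reliable through self-play search. The LLM prunes each state to a few candidate moves and acts as a critic at the bottom of a Monte-Carlo search tree. Their experiments in chess and Go show large gains over the LLM alone.

Their analysis bounds the error by a sampling term of order $1/\sqrt N$, a pruning term, and a critic term $\gamma^H\varepsilon_0$. Here $\gamma$ is the discount factor, $H$ is the search depth, and $\varepsilon_0$ is the largest error of the critic over all states. This leaves the motivating question open. Chess and Go have no discounting, and a single false verdict makes $\varepsilon_0$ as large as the whole range of values. Can search remove such errors?

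There is good reason for doubt. Asking a fixed critic about the same position twice does not help. Looking deeper exposes the search to more errors, and minimax backups can amplify them, a phenomenon known as lookahead pathology \citep{beal1980,nau1982,pearl1983}. On the other hand, true values are redundant: if two games on the same tree have different winners, then their values differ along an entire line of play. We show exactly when this redundancy outweighs the number of lines on which errors can accumulate.

Our contributions are as follows.
\begin{enumerate}
\item We prove a sharp threshold. With at most $K$ moves per state and a critic of Bhattacharyya coefficient $B$, search can drive the error to zero uniformly over all games if and only if $KB^2\le1$ (Theorem~\ref{thm:threshold}). Pruning therefore matters for more than speed, since it can decide whether a critic is correctable at all.
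\item Below the threshold we find the optimal exponent of error against the number of calls, both for an average budget and for a hard budget (Theorem~\ref{thm:rates}). The upper bounds come from a new self-play algorithm and do not depend on the depth. The lower bounds apply to every adaptive algorithm.
\item We show that the critic must be consulted along the lines of play. Consulting it at only one depth leaves an error floor, whatever the backup rule (Proposition~\ref{prop:frontier}). Backing up the median along each line corrects real-valued critics, even with dependent errors (Corollary~\ref{cor:median}).
\end{enumerate}

\section{Related Work}

\paragraph{Search with an imperfect critic}
The analysis of \citet{guo2024} builds on the non-asymptotic theory of Monte-Carlo tree search of \citet{shah2020}. In both, discounting is what reduces the critic's error. For a single agent sampling from a tilted language model, \citet{rohatgi2025} correct an imperfect value function by backtracking. Our problem has an opponent, and the critic may be entirely wrong at a state.

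\paragraph{Lookahead pathology}
The classical results concern particular backup rules; see \citet{nau2010} for an overview. Proposed remedies include Bayesian backups \citep{baum1997} and error-minimizing minimax \citep{zuckerman2018}. Two works are closest to ours. \citet{delcher1992} propose to use evaluations from several levels and to combine them by belief propagation. The idea of keeping interior evaluations is theirs, and our likelihood recursion \eqref{eq:bp} is an instance of belief propagation. \citet{nguyen2024} introduce critical win--loss games and draw each evaluation from one of two histograms according to the true value. They show that the UCT search algorithm is pathological in these games. We use their model of the critic. Our hard instances are their games with critical rate one, which are also familiar from \citet{saks1986}. To our knowledge, neither a threshold valid for all algorithms nor an optimal rate was known in this model.

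\paragraph{Inference on trees and graphs}
A condition of the same form as $KB^2\le1$ governs the recovery of a planted matching \citep{ding2021}. Related problems without an opponent are path detection \citep{arias2008}, navigation with permanently noisy advice \citep{boczkowski2021}, and sequential decoding, where power laws also occur \citep{jacobs1967}. Our algorithm combines the sequential test of \citet{wald1945} with simultaneous proof and refutation, as in proof-number search \citep{allis1994}. Our lower bounds compare a likelihood ratio with the resistance of a random electrical network. We analyze that network with ideas of \citet{biggins1977}, \citet{berman1990} and \citet{lyons1992}. In particular, our threshold corresponds to the Lyons--Pemantle criterion for its transience.

\section{Preliminary}

\subsection{Deterministic Turn-Based Zero-Sum Games}
Fix $K\ge2$. A \emph{game} is a finite tree of states with root $s_0$, in which each nonterminal state has between $1$ and $K$ ordered children. Two players move alternately. The value $x(s)\in\{+1,-1\}$ says whether $s$ is \emph{won} or \emph{lost} for the player whose turn it is. Terminal values are arbitrary, and elsewhere
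\[
x(s)=\max_{c\text{ child of }s}\bigl(-x(c)\bigr).
\]
The task is to determine $x(s_0)$. A pruner that keeps a best move at every state preserves all values, so $K$ may be read as the size of the pruned action space. Section~\ref{sec:examples} treats a fallible pruner.

\subsection{Critic and Budget}
\begin{assumption}[Persistent noisy critic]\label{asp:critic}
There are two distinct distributions $P_+,P_-$ with full support on a finite set of answers. The answers $Y(s)\sim P_{x(s)}$ at the nonterminal states are drawn independently, once and for all.
\end{assumption}

The basic example is the \emph{verdict critic}, which reports $x(s)$ with probability $1-\eta$ and $-x(s)$ with probability $\eta\in(0,1/2)$. In general we write
\[
\ell(s)=\log\frac{P_+(Y(s))}{P_-(Y(s))},\qquad L=\max_o\Bigl|\log\frac{P_+(o)}{P_-(o)}\Bigr|.
\]

A \emph{call} at $s$ returns $x(s)$ if $s$ is terminal. Otherwise it returns $Y(s)$ and the children of $s$. An algorithm knows $K$ and $P_\pm$, may be adaptive and randomized, and learns about values only through calls. Its error is the supremum, over all games, of the probability that it fails to output $x(s_0)$. Let $\ehard(N)$ be the infimum of this error over algorithms that make at most $N$ calls. Let $\eavg(N)\le\ehard(N)$ be the infimum over algorithms that make at most $N$ calls in expectation on every game.

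\section{Algorithm}\label{sec:algo}

\begin{algorithm}[htbp]
\caption{$\Prove(s,y,t)$: support the claim $x(s)=y$ with evidence $t$}\label{alg:prove}
\begin{algorithmic}[1]
\REQUIRE A small constant $a>0$ and a large integer $d_0$.
\STATE If $t\le0$, halt.
\STATE Call $s$. If $s$ is terminal, halt when $x(s)=y$ and idle forever otherwise.
\STATE $t'\leftarrow t-y\,\ell(s)$. If $t'\le0$, halt.
\IF{$y=-1$}
\STATE Run $\Prove(c,+1,t')$ for each child $c$ in turn, then halt.
\ELSE
\STATE $d\leftarrow d_0+\lfloor at'\rfloor$ and $n\leftarrow\lceil e^{ad}\rceil$.
\STATE Compute $U_{2d}(c)$ for each child $c$ by \eqref{eq:U}. \emph{Approve} $c$ if $U_{2d}(c)<0$.
\STATE For each child $c$, create a \emph{prover}, which runs $\Prove(c,-1,t')$, and a \emph{refuter}, which runs $\Prove(c,+1,u)$ for $u=1,2,\dots$ in turn. The \emph{level} of $c$ is the number of runs that its refuter has completed.
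\REPEAT
\STATE The \emph{favorite} is the first approved child or, if there is none, the first child of lowest level.
\STATE Give one step to each prover and refuter, and $n$ more steps to the favorite's prover.
\UNTIL{some prover halts; then halt at once}
\ENDIF
\end{algorithmic}
\end{algorithm}

\paragraph{Path-sum backup.}
We score a line by the total evidence along it. Put $U_0=0$. For $h\ge1$, put $U_h(s)=x(s)\cdot\infty$ at terminal states, and otherwise
\begin{equation}\label{eq:U}
U_h(s)=\ell(s)+\max_{c}\bigl(-U_{h-1}(c)\bigr).
\end{equation}
Computing $U_h(s)$ takes at most $K^h$ calls. Its sign already attains the threshold. For the optimal rates we use it only to rank moves.

\paragraph{Self-play.}
Algorithm~\ref{alg:prove} looks for a strategy under which every line collects evidence $t$ for a given claim. A \emph{step} is one call or one idle tick, and processes can be paused between steps. When the claimant is to move, almost all steps go to one favorite move. The remaining steps protect against a bad choice of favorite. To evaluate a game, we alternate steps between $\Prove(s_0,+1,t)$ and $\Prove(s_0,-1,t)$ and output the claim that halts first. We call this the \emph{race}.

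\paragraph{Hard budget.}
A line with many errors raises the remaining target and can make the race slow. The \emph{capped race} has a parameter $\bar t>0$ and starts both claims with target $t_0=(1-\theta)\bar t$, where $\theta$ is defined below. Refuters run Algorithm~\ref{alg:prove} unchanged. Every instance outside a refuter makes two changes to line~3. First, it idles forever if the sum of the terms $y\,\ell$ along the path from $s_0$ to $s$ is at most $-t_0$, where $y$ is the claim at each state of the path. Second, it uses $t'=\min\{\bar t,\,t-y\,\ell(s)\}$. If the budget runs out, the output is arbitrary.

\section{Theory}

\begin{definition}[Quality of the critic]
For $\lambda\in[0,1]$, let $m_+(\lambda)=\sum_oP_+(o)^{1-\lambda}P_-(o)^\lambda$ and $m_-(\lambda)=m_+(1-\lambda)$. Define
\[
B=\sum_o\sqrt{P_+(o)P_-(o)},\qquad \Phi(\lambda)=K\,m_+(\lambda)\,m_-(\lambda).
\]
The function $\Phi$ is strictly convex and symmetric about $1/2$, with $\Phi(0)=K$ and $\Phi(1/2)=KB^2$. When $KB^2\le1$, let $\theta$ be the unique solution of $\Phi(\theta)=1$ in $(0,1/2]$, and put $\alpha=(1-\theta)/\theta$.
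\end{definition}

The constants in the next two theorems depend only on $K$ and $P_\pm$.

\begin{theorem}[Threshold]\label{thm:threshold}
Under Assumption~\ref{asp:critic}, if $KB^2\le1$ then $\ehard(N)\to0$ as $N\to\infty$. If $KB^2>1$ then $\inf_N\eavg(N)>0$.
\end{theorem}
\begin{proof}
The two directions are proved in Appendices~\ref{app:fixed} and~\ref{app:floor}.
\end{proof}

\begin{theorem}[Optimal scaling laws]\label{thm:rates}
Under Assumption~\ref{asp:critic}, if $KB^2<1$ then
\[
\eavg(N)=\Theta\bigl(N^{-(1-\theta)/\theta}\bigr),\qquad
\ehard(N)=N^{-(1-\theta)^2/\theta+o(1)}.
\]
With suitable parameters, the race attains the first rate and the capped race attains the second.
\end{theorem}
\begin{proof}
The upper bounds are proved in Appendices~\ref{app:avg} and~\ref{app:hard}, and the lower bounds in Appendix~\ref{app:lower}.
\end{proof}

Since $\theta<1/2$, the two exponents exceed $1$ and $1/2$ respectively. As $\theta\uparrow1/2$ they tend to $1$ and $1/2$, so they jump to zero across the threshold. All our lower bounds hold on the complete $K$-ary tree of any depth $H\ge C\log N$, even if the algorithm knows $H$ and may call any state directly. Above the threshold, passing a certain constant error therefore takes $e^{\Omega(H)}$ calls. At or below it, the number of calls needed for a given error is bounded independently of $H$.

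The algorithm of \citet{guo2024}, like fixed-depth minimax, evaluates the critic only at the search horizon. The next result shows that this design cannot remove the critic's errors in the worst case.

\begin{proposition}[The horizon alone is not enough]\label{prop:frontier}
Fix any $h$. An algorithm that sees the answers at depth $h$ and no other answers or terminal values has error at least $1/(1+e^L)$. For the verdict critic this equals $\eta$, the error without any search.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:lr}.
\end{proof}

The positive half of the threshold needs neither binary values nor independent errors. Consider a game with real terminal payoffs for the first player, minimax value $V^\star$, and a random real-valued critic $\hat V$. Call $s$ \emph{hallucinated} if $|\hat V(s)-V^\star(s)|>\varepsilon_0$. Cut the game after $2d$ moves. A line that has ended pays its true payoff, and any other line pays the median of the $2d+1$ values of $\hat V$ along it. Let $\tilde V$ be the minimax value of the cut game.

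\begin{corollary}[Real values and dependent errors]\label{cor:median}
Suppose that each state is hallucinated with conditional probability at most $\eta\in(0,1/2)$, given which of its ancestors are hallucinated. Then
\[
\PP\bigl(|\tilde V-V^\star(s_0)|>\varepsilon_0\bigr)\le2\bigl(4K\eta(1-\eta)\bigr)^d.
\]
If $4K\eta(1-\eta)>1$, no algorithm makes its failure probability tend to zero with its budget, uniformly over all such games and critics.
\end{corollary}

Theorem~\ref{thm:rates} also gives a guarantee for playing a whole game.

\begin{corollary}[Winning a won game]\label{cor:play}
Suppose that Assumption~\ref{asp:critic} holds, $KB^2<1$, and the game has depth at most $H$ and is won for the agent. With $(H/\delta)^{\theta/(1-\theta)^2+o(1)}$ calls per move, the agent wins with probability at least $1-\delta$ against any opponent whose strategy is independent of the critic's answers.
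\end{corollary}
\begin{proof}[Proof of Corollaries~\ref{cor:median} and~\ref{cor:play}]
Both are proved in Appendix~\ref{app:aux}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Verdict Critic}
Here $B^2=4\eta(1-\eta)$, $L=\log\frac{1-\eta}{\eta}$ and $\Phi(\lambda)=KB^2\cosh^2((\frac12-\lambda)L)$. The critical error rate $\eta_c$ and the parameter $\theta$ are
\[
\eta_c=\frac{1-\sqrt{1-1/K}}{2},\qquad
\theta=\frac12-\frac1L\operatorname{arccosh}\frac{1}{\sqrt{4K\eta(1-\eta)}}.
\]
Table~\ref{tab} evaluates these formulas. A critic that is wrong $5\%$ of the time can be corrected with five moves per state, but not with six.

\begin{table}[htbp]
\centering
\begin{tabular}{lccccc}
\toprule
Moves per state $K$ & 2 & 3 & 5 & 6 & 35\\
\midrule
Critical error rate $\eta_c$ & 14.6\% & 9.2\% & 5.3\% & 4.4\% & 0.72\%\\
Average-budget exponent at $\eta=5\%$ & 6.22 & 3.29 & 1.37 & 0 & 0\\
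Hard-budget exponent at $\eta=5\%$ & 5.36 & 2.52 & 0.79 & 0 & 0\\
\bottomrule
\end{tabular}
\caption{Thresholds and optimal exponents for the verdict critic.}\label{tab}
\end{table}

\subsection{Fallible Pruner}
Suppose that the pruner proposes each winning move with probability $\pi_1\in(0,1)$ and each other move with probability $\pi_0\in(0,1)$, independently of everything else. Whether a move was proposed is then one more bit of the answer at the resulting state. The root has no such bit, which affects only constants, since one can evaluate its children instead. Our theorems apply to the full action space $\mathcal A$, and Bhattacharyya coefficients multiply under independence. With $B_{\rm pruner}=\sqrt{\pi_0\pi_1}+\sqrt{(1-\pi_0)(1-\pi_1)}$, the errors are correctable exactly when
\[
|\mathcal A|\cdot B_{\rm pruner}^2\cdot B_{\rm critic}^2\le1.
\]

\section{Conclusion}
For a persistent critic with independent errors, the number $KB^2$ decides whether search can remove the errors, and the root of $\Phi(\theta)=1$ gives the optimal exponents. These are worst-case statements, and a particular game may be easier. We have not optimized the constants or tested the algorithm with an LLM. The rate at $KB^2=1$ and the optimal rates under correlated errors remain open.

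\appendix

\section{Estimation Error Analysis}

Throughout the appendices, $\rho=KB^2$. The constant $C$ may change from line to line and never depends on the game, the target $t$, or the budget $N$.

\subsection{The Winner's Tree}
A child $c$ of a won state is \emph{right} if $x(c)=-1$ and \emph{wrong} otherwise. Write $c^\star$ for the first right child. The \emph{winner's tree} $\Sigma(s)$ starts at $s$ and continues to $c^\star$ from a won state and to every child from a lost state. Values alternate along its lines. A state of value $y$ has at most $K_y$ children in it, where $K_+=1$ and $K_-=K$.

For nonterminal $v$, let $\xi(v)=x(v)\ell(v)$ be the evidence for the truth at $v$. Then $\EE e^{-\lambda\xi(v)}=m_{x(v)}(\lambda)\le1$ for $\lambda\in[0,1]$. Let $S(v)$ be the sum of $\xi$ along the path from $s$ to $v$, including both ends. Let $\Sigma_h(s)$ consist of the nonterminal states of $\Sigma(s)$ that lie $h-1$ moves below $s$. Counting lines gives
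\begin{equation}\label{eq:count}
\EE\sum_{v\in\Sigma_{2d}(s)}e^{-\lambda S(v)}\le\Phi(\lambda)^d,\qquad
\EE\sum_{v\in\Sigma_{2d+1}(s)}e^{-\lambda S(v)}\le K\Phi(\lambda)^d.
\end{equation}

Let $\Delta$ be the sum of $\xi$ over one won and one lost state. It is nondegenerate, $|\Delta|\le2L$, and $K\,\EE e^{-\lambda\Delta}=\Phi(\lambda)$. Under $\hat\PP_\lambda$, let $(W_j)$ be the random walk from $0$ whose steps have the law of $\Delta$ tilted by $e^{-\lambda\Delta}$. Its drift $-\Phi'(\lambda)/\Phi(\lambda)$ is positive for $\lambda<1/2$, zero at $1/2$, and negative for $\lambda>1/2$.

Finally, choose weights $\omega_{y,\lambda}$ proportional to $\sqrt{K_ym_y(\lambda)}$ for $y=\pm$, with the smaller one equal to $1$. They satisfy
\begin{equation}\label{eq:perron}
K_y\,m_y(\lambda)\,\omega_{-y,\lambda}=\sqrt{\Phi(\lambda)}\;\omega_{y,\lambda}.
\end{equation}

Let $D(s)$ be the maximum of $0$ and all the values $-S(v)$ at nonterminal $v\in\Sigma(s)$. Thus $D(s)=0$ at a terminal state. Otherwise $D(s)=\max\{0,\,\max_cD(c)-\xi(s)\}$, where $c$ ranges over the children of $s$ in $\Sigma(s)$.

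\begin{lemma}[Misleading evidence]\label{lem:dip}
If $\rho\le1$, then $\PP(D(s)\ge u)\le\omega_{x(s),1-\theta}\,e^{-(1-\theta)u}$ for all real $u$.
\end{lemma}
\begin{proof}
This is trivial if $u\le0$ or $s$ is terminal. Otherwise $D(s)\ge u$ requires $D(c)\ge u+\xi(s)$ for one of at most $K_{x(s)}$ children. Condition on $\xi(s)$, take a union bound, and use induction on the height together with \eqref{eq:perron} and $\Phi(1-\theta)=1$.
\end{proof}

\subsection{Fixed Depth: the First Half of Theorem~\ref{thm:threshold}}\label{app:fixed}
By \eqref{eq:U}, at a nonterminal state we have $x(s)U_h(s)\ge\xi(s)+\min_cx(c)U_{h-1}(c)$, with the minimum over the children in $\Sigma(s)$. By induction, $x(s)U_h(s)\ge\min_{v\in\Sigma_h(s)}S(v)$ for $h\ge1$, where an empty minimum is $+\infty$. Markov's inequality and \eqref{eq:count} with $\lambda=1/2$ give
\begin{equation}\label{eq:base}
\PP\bigl(x(s)U_{2d}(s)\le0\bigr)\le\rho^d.
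\end{equation}
This proves $\ehard(N)\to0$ when $\rho<1$.

Now let $\rho=1$ and fix $u>0$. If $x(s)U_{2d}(s)\le0$, then either $D(s)\ge u$, or one of the at most $K^d$ states of $\Sigma_{2d}(s)$ has $S(v)\in[-u,0]$. For each such state the latter event has probability $B^{2d}\,\hat\EE_{1/2}[e^{W_d/2};\,W_d\in[-u,0]]$. The error is therefore at most
\[
Ce^{-u/2}+\hat\PP_{1/2}\bigl(W_d\in[-u,0]\bigr),
\]
uniformly over games. The second term tends to zero as $d\to\infty$ by the central limit theorem. Letting $u\to\infty$ finishes the proof.\qed

\subsection{Soundness and Running Time}
For the rest of this appendix and in Appendix~\ref{app:hard}, assume $\rho<1$.

\begin{lemma}[Soundness]\label{lem:sound}
If $\Prove(s,-x(s),t)$ halts, then $D(s)\ge t$.
\end{lemma}
\begin{proof}
We may assume $t>0$. Then $s$ is nonterminal and $t'=t+\xi(s)$. If $t'\le0$ we are done. Otherwise a false claim with target $t'$ has halted at a child $c$ in $\Sigma(s)$. Indeed, if $s$ is won then all children were processed, including $c^\star$, and if $s$ is lost then every child is in $\Sigma(s)$. By induction $D(c)\ge t'$, so $D(s)\ge t'-\xi(s)=t$.
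\end{proof}

Let $T(s,t)$ be the number of steps of the true claim $\Prove(s,x(s),t)$. It depends only on the answers in the subtree of $s$. At a won state, with $t',d,n$ as in Algorithm~\ref{alg:prove}, let $F_c$ be the event $x(c)U_{2d}(c)\le0$, and put
\[
Q=T(c^\star,t')\sum_{c\ne c^\star}\one_{F_c}+\one_{F_{c^\star}}\sum_{\text{right }c\ne c^\star}T(c,t'),\qquad
G=\sum_{\text{wrong }c}\ \sum_{u=1}^{\lfloor D(c^\star)\rfloor+1}T(c,u).
\]

\begin{lemma}[Recursion]\label{lem:rec}
Let $s$ be nonterminal and $t,t'>0$. Then
\begin{align}
T(s,t)&\le1+\sum_cT(c,t')&&\text{if $s$ is lost},\label{eq:lost}\\
T(s,t)&\le K^{2d+2}+(n+2K)\Bigl(1+\frac{T(c^\star,t')}{n}+Q+\one_{F_{c^\star}}G\Bigr)&&\text{if $s$ is won}.\label{eq:won}
\end{align}
\end{lemma}
\begin{proof}
The first bound is immediate. At a won state, the work before the loop takes at most $K^{2d+2}$ steps, and each round of the loop takes at most $n+2K$. We bound the number of rounds in four cases.
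\begin{itemize}
\item The first approved child is $c^\star$. There are at most $1+T(c^\star,t')/n$ rounds.
\item The first approved child $c$ is wrong. Then $F_c$ holds. The prover of $c^\star$ gets a step in every round, so there are at most $T(c^\star,t')\le Q$ rounds.
\item The first approved child $c$ is right and $c\ne c^\star$. Then $c^\star$ was not approved, so $F_{c^\star}$ holds. There are at most $T(c,t')\le Q$ rounds.
\item No child is approved. Then $F_{c^\star}$ holds. By Lemma~\ref{lem:sound}, the level of $c^\star$ never exceeds $D(c^\star)$. After $G$ rounds every wrong child has level above $D(c^\star)$, so from then on the favorite is right. It is $c^\star$ in at most $1+T(c^\star,t')/n$ rounds, and it is another right child $c$ in at most $T(c,t')$ rounds.\qedhere
\end{itemize}
\end{proof}

To treat both budgets together, we define a majorant $\tau(s,t)$ with a cap $\bar t\in(0,\infty]$ and a truncation level $N\in[1,\infty]$. Let $t'=\min\{\bar t,t-\xi(s)\}$. Put $\tau(s,t)=0$ if $t\le0$. If $t>0$ and either $s$ is terminal or $t'\le0$, put $\tau(s,t)=1$. Otherwise take the right side of \eqref{eq:lost} or \eqref{eq:won}, replace each $T(c,t')$ by $\tau(c,t')$, including inside $Q$, replace $G$ by $\min\{G,N\}$, and let $\tau(s,t)$ be the minimum of the result and $N$. The variable $G$ itself is still defined through $T$. By induction, $T\le\tau$ when $\bar t=N=\infty$.

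\paragraph{Choice of parameters.}
Fix $p\in(1,\alpha)$, $q>p$ and $\lambda_0\in(\theta,1/2)$. Any choice will do for the average budget. Pick $\nu\in(0,1)$ with $p\theta/(1-\nu)<1-\theta$. By H\"older's inequality, \eqref{eq:base} and Lemma~\ref{lem:dip}, we have $\EE[\one_{F_c}e^{p\theta D(c)}]\le C\rho^{\nu d}$ for each fixed $d$.

Let $k\in\{1,p\}$, and suppose that $\EE\,T(c,u)^k\le Me^{k\theta u}$ for all children $c$ and all $u\ge1$. The subtrees of the wrong children are independent of the subtree of $c^\star$. Conditioning on the latter and using Minkowski's inequality gives
\begin{equation}\label{eq:G}
\EE\bigl[\one_{F_{c^\star}}G^k\bigr]\le CM\,\EE\bigl[\one_{F_{c^\star}}e^{k\theta D(c^\star)}\bigr]\le CM\rho^{\nu d}.
\end{equation}
Choose $a\in(0,1]$ so small that $4a\log K\le\theta$, $a^2\le\theta/2$ and $a(q+1)\le\nu\log(1/\rho)$. For $t'>0$ we then have
\begin{equation}\label{eq:par}
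n\le K^{2d}\le K^{2d_0}e^{\theta t'/2},\qquad
\frac1n+n^q\rho^{\nu d}\le Ce^{-ad}\le Ce^{-ad_0}e^{-a^2t'}.
\end{equation}
From now on $C$ may depend on $p,q,\lambda_0,a$ but not on $d_0$. Constants $C'$ may also depend on $d_0$.

\subsection{The Average Budget}\label{app:avg}
\begin{lemma}[Mean running time]\label{lem:mean}
For every sufficiently large $d_0$, we have $\EE\,\tau(s,t)\le C'e^{\theta t}$ for all games and all $s,t,\bar t,N$.
\end{lemma}
\begin{proof}
Let $\theta_1=\theta-a^2\ge\theta/2$, so that $\Phi(\theta_1)>1$. Define
\[
\phi_y(t)=\omega_{y,\theta}\,e^{\theta t}-b\,\omega_{y,\theta_1}e^{\theta_1t},
\]
with $b>0$ so small that both functions are nonnegative on $[-L,\infty)$. They are then increasing there. Put $\zeta=b(\sqrt{\Phi(\theta_1)}-1)>0$. For $t>0$ and a nonterminal state of value $y$, \eqref{eq:perron} gives
\begin{equation}\label{eq:super}
0\le K_y\,\EE\,\phi_{-y}(t')\le K_y\,\EE\,\phi_{-y}(t-\xi(s))\le\phi_y(t)-\zeta e^{\theta_1t}.
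\end{equation}
We prove $\EE\,\tau(s,t)\le A\phi_{x(s)}(t)$ for $t\ge-L$ by induction on the height, for all $\bar t,N$ at once. The case $t\le0$ is trivial. The case of terminal $s$ follows from \eqref{eq:super} if $A\zeta\ge1$.

In the remaining cases, condition on $Y(s)$, which fixes $t',d,n$. Suppose first that $s$ is won and $t'>0$. Each term of $Q$ is a product of variables from two different subtrees, so $\EE Q\le CA\rho^de^{\theta t'}$ by \eqref{eq:base} and the induction hypothesis. That hypothesis also gives \eqref{eq:G} with $k=1$ and $M=CA$. By \eqref{eq:won} and \eqref{eq:par},
\begin{align*}
\EE[\tau(s,t)\mid Y(s)]
&\le A\phi_-(t')+CK^{2d}+CA\bigl(n^{-1}+n\rho^{\nu d}\bigr)e^{\theta t'}\\
&\le AK_y\phi_{-y}(t')+C\bigl(K^{2d_0}+Ae^{-ad_0}\bigr)e^{\theta_1t},
\end{align*}
where $y=x(s)$ and $C$ does not depend on $A$. The last bound clearly also holds if $s$ is lost or $t'\le0$. Take $d_0$ with $Ce^{-ad_0}\le\zeta/2$, and then take $A$ with $CK^{2d_0}\le A\zeta/2$. Averaging over $Y(s)$ and using \eqref{eq:super} closes the induction.
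\end{proof}

The race makes at most $2T(s_0,t)$ calls, and hence at most $C'e^{\theta t}$ in expectation. By Lemmas~\ref{lem:dip} and~\ref{lem:sound}, it errs with probability at most $Ce^{-(1-\theta)t}$. Choosing $e^{\theta t}=N/C'$ proves $\eavg(N)=O(N^{-\alpha})$.

\section{Hard Budget Analysis}\label{app:hard}

\subsection{Higher Moments}
\begin{lemma}\label{lem:mom}
For every sufficiently large $d_0$, the following hold in all games.
\begin{enumerate}
\item If $\bar t=N=\infty$, then $\EE\,\tau(s,t)^p\le C'e^{p\theta t}$.
\item If $1<N<\infty$ and $e^{q\theta\bar t}=N^{q-p}$, then $\EE\,\tau(s,t)^q\le C'N^{q-p}e^{\lambda_0t}$ for $t\le\bar t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both $p\theta$ and $\lambda_0$ lie in $(\theta,1-\theta)$. We can therefore choose $\kappa,\zeta>0$ such that $(1+\kappa)\sqrt{\Phi(\lambda)}\le1-2\zeta$ for $\lambda\in\{p\theta,\lambda_0\}$.

Let $k\in\{p,q\}$ and $t>0$, and let $s$ be nonterminal with value $y$. Condition on $Y(s)$, and let $M_k$ be the largest value of $\EE\,\tau(c,t')^k$ over the children of value $-y$. We claim that
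\begin{equation}\label{eq:mom}
\EE\,\tau(s,t)^k\le(1+\kappa)K_yM_k+C'e^{k\theta t}+Cn^k\,\EE\bigl[\one_{F_{c^\star}}\min\{G,N\}^k\bigr],
\end{equation}
where the last term is present only if $s$ is won and $t'>0$.

The case $t'\le0$ is trivial. At a lost state, apply Lemma~\ref{lem:ros} to \eqref{eq:lost} and bound the means by Lemma~\ref{lem:mean}. At a won state, write the bound \eqref{eq:won} as $\tau(c^\star,t')+Z$. By independence of the subtrees,
\[
\EE Z^k\le C\Bigl(K^{2dk}+(n^{-k}+n^k\rho^d)M_k+n^k\,\EE\bigl[\one_{F_{c^\star}}\min\{G,N\}^k\bigr]\Bigr).
\]
Now use $(u+v)^k\le(1+\kappa/2)u^k+Cv^k$ and \eqref{eq:par}. For large $d_0$, the additional coefficient of $M_k$ is at most $\kappa/2$. This proves \eqref{eq:mom}.

Both parts now follow by induction on the height. Terminal states and targets $t\le0$ are immediate. For part~1, assume $\EE\,\tau(c,u)^p\le A\,\omega_{x(c),p\theta}\,e^{p\theta u}$ at the children. By \eqref{eq:G} and \eqref{eq:par}, the last term of \eqref{eq:mom} is at most $CAe^{-ad_0}$, which is at most $\zeta A$ for large $d_0$. Averaging over $Y(s)$ with \eqref{eq:perron} gives
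\[
\EE\,\tau(s,t)^p\le(1-2\zeta)A\,\omega_{y,p\theta}\,e^{p\theta t}+C'e^{p\theta t}+\zeta A.
\]
The induction closes if $A\ge C'/\zeta$.

For part~2, we have $e^{q\theta t}\le N^{q-p}$ and $\min\{G,N\}^q\le N^{q-p}G^p$. By part~1, \eqref{eq:G} and \eqref{eq:par}, the last two terms of \eqref{eq:mom} add up to at most $C'N^{q-p}$. Since $t'\le t-\xi(s)$, the same argument proves $\EE\,\tau(s,t)^q\le AN^{q-p}\omega_{y,\lambda_0}e^{\lambda_0t}$ for a sufficiently large constant $A$.
\end{proof}

\subsection{Completing the Upper Bounds in Theorem~\ref{thm:rates}}
Run the capped race with $\bar t=(1-p/q)\theta^{-1}\log N$ and $t_0=(1-\theta)\bar t$. Allow each claim $N$ steps, so that at most $2N$ calls are made. Scores $S$ are now measured from $s_0$.

\paragraph{The true claim halts.}
Let $\Gamma$ be the set of nonterminal states reached when the recursion for $\tau(s_0,t_0)$ is expanded. From a lost state the expansion enters every child. From a won state it enters $c^\star$, and it enters the other right children only if $F_{c^\star}$ holds.

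Fix a path and condition on the answers along it. The events $F_{c^\star}$ needed for this path to lie in $\Gamma$ concern disjoint subtrees off the path. They are therefore independent, and each has probability at most $\rho^{d_0}$. Thus the count behind \eqref{eq:count} applies to $\Gamma$, with $K_+$ replaced by $1+K\rho^{d_0}$. For large $d_0$ we have $(1+K\rho^{d_0})\Phi(1-\lambda_0)<1$. Summing over depths and using Markov's inequality gives
\[
\PP\bigl(S(v)\le-t_0\text{ for some }v\in\Gamma\bigr)\le C'e^{-(1-\lambda_0)t_0}.
\]

Outside this event, no instance of the true claim at a state of $\Gamma$ idles because of the new rule. The proof of Lemma~\ref{lem:rec} then applies to each of these instances, with capped running times in place of $T(c,t')$. In \eqref{eq:lost} and \eqref{eq:won}, the coefficient of $G$ and of each running time is either zero or at least one. Truncating these quantities at $N$ therefore does not change the minimum of the right side and $N$. By induction, the minimum of $N$ and the running time at the root is at most $\tau(s_0,t_0)$. By Lemma~\ref{lem:mom},
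\[
\PP\bigl(\tau(s_0,t_0)\ge N\bigr)\le C'N^{-p}e^{\lambda_0t_0}.
\]

\paragraph{The false claim does not halt.}
Suppose that it does. Descending as in Lemma~\ref{lem:sound}, we find a line $v_0=s_0,\dots,v_j$ of nonterminal states in $\Sigma(s_0)$ such that
\[
S(v_i)<t_0\ \text{ for all }i,\qquad t_{i+1}=\min\{\bar t,\,t_i+\xi(v_i)\},\qquad t_{j+1}\le0.
\]
If no $t_{i+1}$ equals $\bar t$, then $D(s_0)\ge t_0$. Otherwise the last $i$ with $t_{i+1}=\bar t$ satisfies $i<j$ and $D(v_{i+1})\ge\bar t$.

By \eqref{eq:count}, the expected number of states $v\in\Sigma(s_0)$ with $S(v)<t_0$ is at most $Ce^{\lambda_0t_0}$. For a child $c$ of $v$, the variable $D(c)$ is independent of $S(v)$. By Lemma~\ref{lem:dip}, the false claim halts with probability at most
\[
Ce^{-(1-\theta)t_0}+Ce^{\lambda_0t_0-(1-\theta)\bar t}\le Ce^{-(1-\lambda_0)t_0}.
\]

Altogether,
\[
\ehard(2N)\le C'\bigl(e^{-(1-\lambda_0)t_0}+N^{-p}e^{\lambda_0t_0}\bigr),\qquad t_0=(1-p/q)\,\alpha\log N.
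\]
As $\lambda_0\downarrow\theta$, $p\uparrow\alpha$ and $q\to\infty$, both exponents of $N$ tend to $-(1-\theta)\alpha=-(1-\theta)^2/\theta$.\qed

\section{Lower Bound Analysis}

\subsection{A Random Game and Its Likelihood Ratio}\label{app:lr}
Take the complete $K$-ary tree of depth $H$. Under $\PP_y$ the root has value $y$, and values are drawn downward. All children of a lost state are won. A won state has one uniformly random lost child, and its other children are won. The answers then follow Assumption~\ref{asp:critic}. We condition on the algorithm's random seed and average over it at the end.

At any time, let $\Lambda_y(s)$ be the likelihood of the data seen in the subtree of $s$, given $x(s)=y$. Put $R(s)=\Lambda_-(s)/\Lambda_+(s)\in[0,\infty]$. This ratio is $1$ if nothing in the subtree has been seen. At a nonterminal state that has been seen,
\[
\Lambda_-(s)=P_-(Y(s))\prod_c\Lambda_+(c),\qquad
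\Lambda_+(s)=\frac{P_+(Y(s))}{K}\sum_c\Lambda_-(c)\prod_{c'\ne c}\Lambda_+(c').
\]
Hence
\begin{equation}\label{eq:bp}
R(s)=\frac{Ke^{-\ell(s)}}{\sum_cR(c)},
\end{equation}
and the same holds with $0$ in place of $\ell(s)$ if $s$ has not been seen. An adaptive transcript has probability $\Lambda_y(s_0)$ under $\PP_y$. Averaging the errors under $\PP_+$ and $\PP_-$ shows that the worst-case error is at least
\begin{equation}\label{eq:test}
\tfrac12\,\EE_-\min\{1,\,1/R(s_0)\},
\end{equation}
where $R$ is evaluated when the algorithm stops.

\begin{proof}[Proof of Proposition~\ref{prop:frontier}]
Take $H>h$. At depth $h$ we have $R\in[e^{-L},e^L]$. The map \eqref{eq:bp} with $\ell=0$ preserves this interval, so $R(s_0)$ lies in it too. Under a uniform prior, each root value has posterior probability at least $1/(1+e^L)$.
\end{proof}

\subsection{An Electrical Network}
From now on we work under $\PP_-$, and each call also reveals the answers at all ancestors of the called state. This can only help the algorithm. Let $\cO$ be the set of states seen so far. After $N$ calls, \emph{every antichain contains at most $N$ states of $\cO$}.

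The nonterminal lost states of $\Sigma(s_0)$ form a $K$-ary tree $\TT$, indexed by the loser's moves. One generation of $\TT$ spans two moves. We call the children in $\TT$ \emph{successors}, write $|v|$ for the generation of $v$, and write $\prec$ for ancestry in $\TT$. Let $\sigma(v)$ be the sum of $\xi$ over the strict ancestors of $v$ in the game. The vectors of increments from a state to its successors are independent and identically distributed, and each increment has the law of $\Delta$. So $\sigma$ is a branching random walk, and for any $g\ge0$,
\begin{equation}\label{eq:m21}
\EE\sum_{|v|=j}e^{-\lambda\sigma(v)}g\bigl(\sigma(v_1),\dots,\sigma(v_j)\bigr)=\Phi(\lambda)^j\,\hat\EE_\lambda\,g(W_1,\dots,W_j),
\end{equation}
where $v_1,\dots,v_j=v$ is the path to $v$ in $\TT$.

For $v\in\TT$, define
\[
z(v)=Ke^L+\sum_{c}\sup R(c),\qquad r(v)=e^{\sigma(v)}z(v),\qquad
\cR(v)=r(v)+e^{\sigma(v)}R(v)\one\{v\in\cO\}.
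\]
Here $c$ ranges over the siblings of $v$ in the game, and the supremum is over the whole run of the algorithm. Let $\cG$ be the $\sigma$-field generated by the position of $\Sigma(s_0)$ and the answers on it.

\begin{lemma}[Network bound]\label{lem:net}
We have $\EE[z(v)^{1/2}\mid\cG]\le C$. At all times, $R(s_0)\le\cR(s_0)$, and $\cR(v)=r(v)$ for $v\notin\cO$. If $v$ has successors $v'$, then
\begin{equation}\label{eq:net}
\cR(v)\le r(v)+\Bigl(\sum_{v'}\frac1{\cR(v')}\Bigr)^{-1}.
\end{equation}
In particular, for every $w\in\TT$,
\begin{equation}\label{eq:path}
R(s_0)\le\sum_{v\prec w}r(v)+\cR(w).
\end{equation}
\end{lemma}
\begin{proof}
Fix a sibling $c$ of $v$, and condition on $x(c)=+1$ and on all values and answers outside its subtree. The subtree then has law $\PP_+$, and the algorithm explores it adaptively. Its likelihood ratio $R(c)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, $\sup R(c)\ge u$ has probability at most $1/u$, so $\EE\sup R(c)^{1/2}\le2$. This proves the moment bound.

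The next two claims are immediate, as is \eqref{eq:net} for $v\notin\cO$. Let $v\in\cO$, and let $s$ be the state between $v$ and a successor $v'$. We have
\[
\frac{R(s)}{K}\ge\frac{e^{-\ell(s)}}{z(v')+R(v')\one\{v'\in\cO\}}.
\]
If $s\in\cO$, this follows from \eqref{eq:bp}. If $s\notin\cO$, it follows from $R(s)=1$ and $z(v')\ge Ke^L$. Since $\sigma(v')=\sigma(v)-\ell(v)+\ell(s)$, applying \eqref{eq:bp} at $v$ gives
\[
\frac{1}{e^{\sigma(v)}R(v)}=e^{-\sigma(v)+\ell(v)}\sum_s\frac{R(s)}K\ge\sum_{v'}\frac1{\cR(v')}.
\]
This is \eqref{eq:net}. Keeping only one successor in each generation gives \eqref{eq:path}.
\end{proof}

\subsection{The Error Floor: the Second Half of Theorem~\ref{thm:threshold}}\label{app:floor}
Let $\rho>1$. By \eqref{eq:m21}, the expected number of states of generation $k$ with $\sigma\le-1$ is at least
\[
\rho^ke^{-\sqrt k/2}\,\hat\PP_{1/2}\bigl(-\sqrt k\le W_k\le-1\bigr).
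\]
This tends to infinity by the central limit theorem. Fix $k$ for which the expected number $\mu$ exceeds $1$.

Mark the root. For each marked $v$, mark those states $k$ generations below it that have $\sigma\le\sigma(v)-1$. The marked states form a Galton--Watson process with bounded offspring and mean $\mu$. Its $j$th generation has mean size $\mu^j$ and second moment at most $C\mu^{2j}$. By the Paley--Zygmund inequality, there are $c_0>0$ and $j=O(\log N)$ such that this generation has more than $2N$ states with probability at least $c_0$. Take $H>2kj$, and condition on $\cG$ and on this event.

On the path to such a state $w$ we have $\sigma(v)\le-\lfloor|v|/k\rfloor+2Lk$. By Lemma~\ref{lem:net}, the sum $\sum_{v\preceq w}r(v)^{1/2}$ has conditional mean at most a constant $C_0$. Two applications of Markov's inequality show that, with probability at least $1/2$, this sum is at most $4C_0$ for at least half of the states $w$. During the first $N$ calls, one of those states remains outside $\cO$. For that state, \eqref{eq:path} gives $R(s_0)\le16C_0^2$.

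Thus, for every $N$, with probability at least $c_0/2$ we have $R(s_0)\le16C_0^2$ throughout the first $N$ calls. An algorithm with average budget $N_0$ makes more than $N=\lceil4N_0/c_0\rceil$ calls with probability at most $c_0/4$. By \eqref{eq:test}, its error is at least a positive constant independent of $N_0$.\qed

\subsection{How Much Evidence $N$ Calls Can Collect}
Now let $\rho<1$. We need a fractional form of Thomson's principle, in the spirit of \citet{berman1990}.

\begin{lemma}[Flow bound]\label{lem:flow}
Let $w\in\TT$. Take a probability distribution on an antichain of $\TT$ that lies below $w$ and is disjoint from $\cO$. Let $f(v)$ be its mass at or below $v$. For $0<\varepsilon\le1$,
\[
\cR(w)^\varepsilon\le\sum_{v\succeq w}f(v)^{1+\varepsilon}r(v)^\varepsilon.
\]
\end{lemma}
\begin{proof}
On the antichain, $\cR=r$. At a state $v$ above it with $f(v)>0$, put $\pi_{v'}=f(v')/f(v)$, and keep only the successors with $\pi_{v'}>0$. Since $u\mapsto u^{-\varepsilon}$ is convex,
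\[
\Bigl(\sum_{v'}\frac{\pi_{v'}}{\pi_{v'}\cR(v')}\Bigr)^{-\varepsilon}\le\sum_{v'}\pi_{v'}^{1+\varepsilon}\cR(v')^\varepsilon.
\]
By \eqref{eq:net} and the subadditivity of $u\mapsto u^\varepsilon$,
\[
f(v)^{1+\varepsilon}\cR(v)^\varepsilon\le f(v)^{1+\varepsilon}r(v)^\varepsilon+\sum_{v'}f(v')^{1+\varepsilon}\cR(v')^\varepsilon.
\]
Iterating from $w$ proves the lemma.
\end{proof}

\begin{lemma}[Evidence bound]\label{lem:evidence}
There are $c_1,C_1>0$ with the following property. Let $N\ge2$, and let $w\in\TT$ have at least $C_1\log N$ generations below it. Condition on the position of $\Sigma(s_0)$ and on its answers outside the subtree of $w$. With probability at least $c_1$,
\[
\cR(w)\le C_1e^{\sigma(w)}N^\alpha\qquad\text{throughout the first $N$ calls}.
\]
\end{lemma}
\begin{proof}
Subtracting $\sigma(w)$ from $\sigma$ rescales $r$ and $\cR$ by the same factor, so we may assume $\sigma(w)=0$. Define $t$ by $e^{\theta t}=8N$. The walk has positive drift under $\hat\PP_\theta$. Hence for some $J=O(\log N)$ it exceeds $t$ within $J$ steps with probability at least $1/2$.

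Follow each path down from $w$ until $\sigma$ first exceeds $t$, for at most $J$ generations. Let $\mathcal V$ be the set of states visited, and let $\mathcal L\subseteq\mathcal V$ be the antichain of those with $\sigma>t$. For $v\in\mathcal V$, put
\[
X(v)=\sum_{u\in\mathcal L,\ u\succeq v}e^{-\theta(\sigma(u)-\sigma(v))}.
\]
By \eqref{eq:m21} and $\Phi(\theta)=1$, we have $\EE X(w)\ge1/2$. Moreover, $X(v)$ has mean at most $1$ given the values of $\sigma$ on the path to $v$.

Fix $\varepsilon\in(0,1/2]$ with $(1+\varepsilon)\theta\le1/2$, and fix $\kappa>0$ with $\chi=(1+\kappa)\Phi((1+\varepsilon)\theta)<1$. We claim that $X(v)^{1+\varepsilon}$ has bounded conditional mean. At the leaves of $\mathcal V$ we have $X\le1$. Elsewhere $X(v)=\sum_{v'}e^{-\theta(\sigma(v')-\sigma(v))}X(v')$, and the terms are independent given the increments. By Lemma~\ref{lem:ros}, a bound $M$ at the successors gives the bound $\chi M+C$ at $v$. The claim follows by backward induction. By H\"older's inequality, there is then a constant $c_1>0$ with $\PP(X(w)\ge1/4)\ge2c_1$.

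During the first $N$ calls, the states of $\mathcal L\cap\cO$ contribute at most $Ne^{-\theta t}=1/8$ to $X(w)$. If $X(w)\ge1/4$, the distribution on $\mathcal L\setminus\cO$ proportional to $e^{-\theta\sigma}$ therefore satisfies $f(v)\le8e^{-\theta\sigma(v)}X(v)$. Lemma~\ref{lem:flow} gives $\cR(w)^\varepsilon\le8^{1+\varepsilon}\mathcal E$, where
\[
\mathcal E=\sum_{v\in\mathcal V}e^{-\theta\sigma(v)}\,e^{\varepsilon(1-\theta)\sigma(v)}X(v)^{1+\varepsilon}z(v)^\varepsilon
\]
does not depend on time. By Lemma~\ref{lem:net}, the claim above, and \eqref{eq:m21},
\[
\EE\,\mathcal E\le C\,\hat\EE_\theta\sum_{j\ge0}e^{\varepsilon(1-\theta)W_j}\one\{W_j\le t+2L\}\le Ce^{\varepsilon(1-\theta)t}=C(8N)^{\varepsilon\alpha}.
\]
The second inequality holds because a walk with bounded steps and nonzero drift has a uniformly bounded expected number of visits to each unit interval. By Markov's inequality, $\mathcal E\le C(8N)^{\varepsilon\alpha}/c_1$ except with probability $c_1$. Intersecting with $\{X(w)\ge1/4\}$ finishes the proof.
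\end{proof}

\subsection{Completing the Lower Bounds in Theorem~\ref{thm:rates}}\label{app:lower}
Take any $H\ge C\log N$ with $C$ sufficiently large.

\paragraph{Average budget.}
An algorithm with average budget $N$ makes more than $N'=\lceil2N/c_1\rceil$ calls with probability at most $c_1/2$. Apply Lemma~\ref{lem:evidence} at the root with $N'$. With probability at least $c_1/2$, the algorithm stops with $R(s_0)\le C_1(N')^\alpha$. By \eqref{eq:test}, $\eavg(N)=\Omega(N^{-\alpha})$.

\paragraph{Hard budget.}
We look for a line so misleading that $N$ calls cannot outweigh it. Put $u=\alpha\log N$ and $J=\lceil C_2\log N\rceil$. Call $w\in\TT$ a \emph{trap} if
\[
|w|\le J,\qquad \sigma(w)<-u,\qquad -u\le\sigma(v)\le C_2\ \text{ for all }v\prec w.
\]
The walk has negative drift under $\hat\PP_{1-\theta}$. For large $C_2$, it therefore falls below $-u$ within $J$ steps, without first exceeding $C_2$, with probability at least $1/2$. By \eqref{eq:m21}, the number $M$ of traps satisfies $\EE M\ge\frac12e^{-(1-\theta)(u+2L)}$.

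Given the values of $\sigma$ on the path to any $v$, the expected number of traps at or below $v$ is at most $1$. Indeed, each such trap $w$ has $e^{-(1-\theta)(\sigma(w)-\sigma(v))}\ge1$, and by \eqref{eq:m21} the sum of these weights has mean at most $1$.

Explore the first $J$ generations in depth-first order and stop at the first trap. All other traps lie in at most $KJ$ unexplored subtrees. Hence $\EE M\le(1+KJ)\,\PP(M\ge1)$, and
\[
\PP(M\ge1)=\Omega\bigl(N^{-(1-\theta)\alpha}/\log N\bigr).
\]

Condition on the exploration finding the first trap $w$. It has revealed no answer in the subtree of $w$. By Lemma~\ref{lem:evidence}, with probability at least $c_1$ we have $\cR(w)\le C_1e^{-u}N^\alpha=C_1$. By Lemma~\ref{lem:net} and Markov's inequality, $\sum_{v\prec w}r(v)^{1/2}\le CJ$ except with probability $c_1/2$. When both hold, \eqref{eq:path} gives $R(s_0)\le CJ^2$. By \eqref{eq:test},
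\[
\ehard(N)=\Omega\bigl(N^{-(1-\theta)^2/\theta}/\log^3N\bigr).
\]
This completes the proof of Theorem~\ref{thm:rates}.\qed

\section{Auxiliary Results}\label{app:aux}

The following is a standard inequality of Rosenthal type.

\begin{lemma}\label{lem:ros}
For $k>1$ and $\kappa>0$ there is a constant $C$ such that all independent nonnegative $X_1,\dots,X_m$ satisfy
\[
\EE\Bigl(\sum_iX_i\Bigr)^k\le(1+\kappa)\sum_i\EE X_i^k+C\Bigl(\sum_i\EE X_i\Bigr)^k.
\]
\end{lemma}
\begin{proof}
We may assume that the right side is finite. Put $Z=\sum_iX_i$, and choose $\kappa'\in(0,1)$ with $(1+\kappa')/(1-\kappa')\le1+\kappa$. We have $Z^{k-1}\le(1+\kappa')X_i^{k-1}+C(Z-X_i)^{k-1}$. Multiply by $X_i$, sum over $i$, and use independence and Jensen's inequality to get
\[
\EE Z^k\le(1+\kappa')\sum_i\EE X_i^k+C\,\EE Z\,(\EE Z^k)^{1-1/k}.
\]
By Young's inequality, the last term is at most $\kappa'\EE Z^k+C(\EE Z)^k$. Rearranging gives the result.
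\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:median}]
Let $M$ be the number of hallucinated states on a fixed line of $2d+1$ states, and put $b=(1-\eta)/\eta$. Successive conditioning gives $\EE\,b^M\le(2(1-\eta))^{2d+1}$. By Markov's inequality, $\PP(M\ge d+1)\le(4\eta(1-\eta))^d$.

Fix an optimal pure strategy of the first player. At most $K^d$ lines of length $2d$ are consistent with it, and $V^\star\ge V^\star(s_0)$ at every state consistent with it. Such a line pays less than $V^\star(s_0)-\varepsilon_0$ only if it has not ended and $M\ge d+1$. A union bound controls $\PP(\tilde V<V^\star(s_0)-\varepsilon_0)$. The other tail follows in the same way from an optimal strategy of the second player. For the converse, apply Theorem~\ref{thm:threshold} to the verdict critic with $\varepsilon_0=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:play}]
At each turn, the agent evaluates every child with error at most $\delta/(KH)$ and moves to the first child declared lost, or arbitrarily if there is none. Theorem~\ref{thm:rates} gives the stated cost. Fix the opponent's strategy and random seed. The line on which the agent always plays $c^\star$ is then deterministic and ends in a win. Its states have at most $KH$ children in total. With probability at least $1-\delta$ all of them are evaluated correctly, and in that case the agent follows this line.
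\end{proof}

\end{document}
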